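# Optimal Almost-Sure Regret in Adaptive Incentive Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In No-Regret Adaptive Incentive Design (RAID), a planner steers the Nash equilibrium of an unknown polynomial game while consistently estimating the agents' types. Vasileiou, Zhang and Zhang obtained almost-sure regret $O(\sqrt t\log t)$ under both measurement noise and endogenous noise. We improve both results. Under measurement noise, strong consistency is compatible with regret that grows arbitrarily slowly. Under endogenous noise, we attain $O(\sqrt{t\log\log t})$ without repeated sampling and without any condition on the size of the action space. The key is that uniform probing over an adaptively chosen cube removes the errors-in-variables bias of least squares. We prove that $\sqrt{t\log\log t}$ is the optimal almost-sure rate whenever the marginal costs are modeled by polynomials of degree at least two, and that our trade-off between regret and estimation error is then optimal as well. For affine marginal costs with interior optimal responses, the optimal rate is $\log t$.

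## 1 Introduction

A utility that sets tariffs, or a city that sets tolls, controls prices and leaves behavior to its users. When their costs are private, the right prices must be learned from their responses, and each experiment loses some welfare. How large must this loss be?

Vasileiou, Zhang and Zhang [1] formalized the question as the RAID problem. For each $\beta\in[\frac12,1)$, their main results (Theorems 2 and 4 of [1]) give, almost surely (a.s.),

$$\text{squared type error}=O(t^{-\beta}),\qquad \text{regret}=O(t^{\beta}\log t).$$

The first theorem concerns noise in the recorded incentives. The second concerns noise that enters the agents' decisions. It requires three responses to every probe and an action space that is large relative to the noise. No lower bound accompanies either result.

This work shows that the attainable regret depends on the kind of noise and on the degree $d$ of the marginal-cost model. All upper bounds below hold together with strongly consistent type estimation.

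| Setting | Regret in [1] | This work | Lower bound |
|---|---|---|---|
| Measurement noise | $O(\sqrt t\log t)$ | arbitrarily slow growth | – |
| Endogenous noise, $d\ge2$ | $O(\sqrt t\log t)$ | $O(\sqrt{t\log\log t})$ | matching |
| Endogenous noise, $d=1$, interior optimal responses | $O(\sqrt t\log t)$ | $O(\log t)$ | matching |

### 1.1 Related Works

#### 1.1.1 Adaptive Incentive Design

The view of incentives as feedback goes back to [2], and the adaptive problem to [3]. For uncoupled agents, [4] obtains tracking regret $O(t^{2/3}\log t)$. To our knowledge, [1] has the best previous rates for the present model. The later work [5] proves vanishing average regret for linear-quadratic dynamic games. The schemes in [6, 7] converge to a social optimum without estimating types.

#### 1.1.2 Adaptive Regulation and Endogenous Regressors

Logarithmic cost is classical in adaptive stochastic approximation [8, 9], and our averaged feedback rule adapts the Lai–Robbins recursion. For pricing with affine demand, [10] proves logarithmic regret and a minimax lower bound. Our results for $d=1$ are counterparts of these, included to complete the picture. Our other feedback rule resembles the bias update of real-time optimization [11]. Arbitrarily slow almost-sure regret through sparse forced exploration is known for bandits [12].

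Weighting by the inverse density of an exogenous variable to remove endogeneity and selection bias is Lewbel's special-regressor idea [13, 14]. We apply it to constrained equilibria and show how to find the required range of probes from the responses alone.

#### 1.1.3 Regret Lower Bounds

Uninformative optimal actions cause $\sqrt t$ lower bounds on expected regret in pricing [15] and linear-quadratic control [16–18]. Here the unidentifiable direction mixes the agents' types with the unknown noise law. Moreover, an almost-sure bound needs a whole curve of such instances. The iterated logarithm comes from a many-scales argument originating in sequential testing [19–21]. Lower bounds at almost every parameter follow the tradition of [22].

### 1.2 Contributions

First, we give one exploration scheme for both noise cases. After $A$ exploration rounds, least squares has squared error $O(\log\log A/A)$ a.s. (Theorem 1). The scheme needs no knowledge of the game's constants or of the noise level.

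Second, under measurement noise we obtain regret $O(A(t))$ for every exploration budget $A(t)\to\infty$ (Theorem 2). This removes the square-root floor of [1].

Third, under endogenous noise we obtain regret $O(A(t))$ for every $A(t)=\Omega(\sqrt{t\log\log t})$ (Theorem 3). A weighted variant allows unbounded noise (Proposition 1).

Fourth, we prove matching lower bounds for all policies (Theorems 4 and 5). The main step constructs, through any regular instance, a curve along which every instance is uninformative at its own optimal incentive.

### 1.3 Paper Organization and Notations

Sections 2 and 3 recall the model. Sections 4 and 5 treat the two noise cases, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the appendices, and none relies on a result of [1].

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\operatorname{Sym}(B)=\frac12(B+B^\top)$, $\iota=(1,0,\dots,0)^\top$, and

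$$L(t)=\log\log(t+16).$$

The letters $c,C$ denote positive deterministic constants that may change between occurrences. Constants in almost-sure $O(\cdot)$ statements may depend on the sample path.

## 2 Preliminaries

### 2.1 The Incentivized Game

Agent $i\in\{1,\dots,n\}$ chooses $x_i\in\mathcal X_i=[\underline x_i,\overline x_i]$. Let $\mathcal X=\prod_i\mathcal X_i$, and let $\Pi$ be the projection onto $\mathcal X$. The planner has a social cost $\Psi(x,u)$, where $u\in\mathbb R^n$ is the vector of payments.

**Assumption 1.** $\Psi$ is convex and Lipschitz, and is minimized at a known point $y^\dagger=(x^\dagger,u^\dagger)$ with $x^\dagger\in\operatorname{int}\mathcal X$.

An incentive $p\in\mathbb R^n$ defines the payments $\gamma(x,p)=u^\dagger+\operatorname{diag}(p)(x-x^\dagger)$. Agent $i$ minimizes $\ell_i(x)+\gamma_i(x,p)$, where $\ell_i$ is private. The marginal costs have the form

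$$G(x):=\big(\partial\ell_i(x)/\partial x_i\big)_{i\le n}=\Theta^*\Phi(x).\tag{1}$$

Here $\Phi(x)$ lists all monomials of degree at most $d\ge1$, and $\Theta^*$ is the unknown type matrix. Every matrix $\Theta^*$ arises from some costs, by integrating $G_i$ in $x_i$.

**Assumption 2.** There are $m>0$ and a positive diagonal matrix $R$, both unknown, with $\operatorname{Sym}(R\nabla G(x))\succeq m\mathbb I$ on $\mathcal X$.

### 2.2 The Response Map

The following facts are standard; compare [23] and [1, Lemma 2].

**Lemma 1.** Under Assumption 2, each $p$ induces a unique Nash equilibrium $x^*(p)$. It is the solution $x\in\mathcal X$ of

$$(G_i(x)+p_i)(x_i'-x_i)\ge0\quad\text{for all } i \text{ and } x_i'\in\mathcal X_i.\tag{2}$$

For all $p,p'$,

$$(p-p')^\top R\,\big(x^*(p)-x^*(p')\big)\le-m\|x^*(p)-x^*(p')\|^2,\tag{3}$$

so $x^*$ is Lipschitz on $\mathbb R^n$. The *informative region* $\mathcal P=-G(\operatorname{int}\mathcal X)$ is open and bounded. We have $p\in\mathcal P$ if and only if $x^*(p)\in\operatorname{int}\mathcal X$, and then $G(x^*(p))=-p$.

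*Proof.* See Appendix B.1.

Put $\xi^\dagger=\Phi(x^\dagger)$. The optimal incentive is $p^*=-\Theta^*\xi^\dagger\in\mathcal P$, and $x^*(p^*)=x^\dagger$.

## 3 Problem Formulation

### 3.1 Observations

In round $t$ the planner issues $p(t)$, and the following pair is recorded:

$$\hat x(t)=x^*(p(t)+v(t)),\qquad \hat p(t)=p(t)+e(t).$$

**Assumption 3.** The pairs $(e(t),v(t))$ are i.i.d., have mean zero, and are independent of the planner's randomization. Moreover, $\mathbb E\|e(t)\|^2<\infty$, and $v(t)$ has compact support $K$. Their law is unknown.

The *measurement-noise case* is $v\equiv0$. The *endogenous-noise case* allows general $v$. Write $\xi=\Phi(\hat x)$, $\delta=\mathbf 1\{\hat x\in\operatorname{int}\mathcal X\}$ and $w=e-v$. By Lemma 1,

$$\hat p(t)=-\Theta^*\xi(t)+w(t)\quad\text{whenever }\delta(t)=1.\tag{4}$$

### 3.2 Regret

Let $\psi(p,v)=\Psi\big(x^*(p+v),\gamma(x^*(p+v),p)\big)$. The squared social-cost regret of [1] is

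$$\mathcal J_t=\sum_{\tau\le t}\big(\psi(p(\tau),v(\tau))-\psi(p^*,v(\tau))\big)^2.$$

When $v\equiv0$, the benchmark equals $\Psi(y^\dagger)$, and we write $\mathcal R_t$ for $\mathcal J_t$. The planner wants small regret together with an estimate $\hat\Theta(t)\to\Theta^*$ a.s.

Observe that

$$\gamma(x,p)-\gamma(x',p^*)=\operatorname{diag}(p-p^*)(x-x^\dagger)+\operatorname{diag}(p^*)(x-x').$$

Since $\Psi$ and $x^*$ are Lipschitz and $\mathcal X$ is bounded, it follows that

$$|\psi(p,v)-\psi(p^*,v)|\le C\|p-p^*\|\quad\text{for all }p,v.\tag{5}$$

## 4 Adaptive Incentive Design: The Measurement-Noise Case

### 4.1 Exploration and Type Estimation

A *budget* is a deterministic sequence with $A(0)=0$, $A(t)-A(t-1)\in\{0,1\}$ and $A(t)\to\infty$. Round $t$ is an exploration round if $A(t)>A(t-1)$, and an exploitation round otherwise. Every nonnegative, nondecreasing, unbounded function $g$ dominates a budget, namely $A(t)=\min\{A(t-1)+1,\lfloor g(t)\rfloor\}$.

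Exploration alternates between *probes* and *range tests*. A probe is uniform on a cube $[-b,b]^n$. A range test is uniform on a face $\{p_i=\nu b\}$ of that cube, where $\nu\in\{1,-1\}$. The test *passes* if

$$\hat x_i=\underline x_i\ \text{ when }\nu=1,\qquad \hat x_i=\overline x_i\ \text{ when }\nu=-1.\tag{6}$$

After a failed test, $b$ is doubled.

With sums taken over the probes up to time $t$, the estimator is

$$\hat\Theta(t)=-\Big(\sum\delta\,\hat p\,\xi^\top\Big)\Lambda_t^{-1},\qquad \Lambda_t=\mathbb I+\sum\delta\,\xi\xi^\top.\tag{7}$$

This is the least-squares estimator of [1, Section 4], applied to different probes. The next theorem covers both noise cases.

**Theorem 1.** Under Assumptions 2 and 3, for every budget,

$$\|\hat\Theta(t)-\Theta^*\|^2=O\big(L(A(t))/A(t)\big)\quad\text{a.s.}$$

*Proof.* See Appendix A.1.

### 4.2 Algorithm and Regret Guarantees

The algorithms of [1] discard the responses seen during exploitation. We use them to correct the incentive. Let $p_k,\hat p_k,\xi_k$ refer to the $k$-th exploitation round. If exploitation round $k+1$ occurs at time $t$, set

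$$p_{k+1}=\operatorname{Proj}_{\mathcal B_t}\big(\bar p_k+\hat\Theta(t-1)(\bar\xi_k-\xi^\dagger)\big).\tag{8}$$

Here $\mathcal B_t$ is the closed ball with center $-\hat\Theta(t-1)\xi^\dagger$ and radius $(1+A(t))^{-1/4}$. The *anchor* $(\bar p_k,\bar\xi_k)$ is $(0,0)$ for $k=0$. For $k\ge1$ we consider three choices:

- the *last* anchor $(p_k,\xi_k)$;
- the *mean* anchor $\frac1k\sum_{j\le k}(\hat p_j,\xi_j)$;
- the *zero* anchor $(0,0)$, for which (8) is certainty equivalence.

> **Algorithm 1 (anchored RAID).** Choose a budget $A$ and an anchor, and set $b=1$. For $t=1,2,\dots$:
>
> 1. *Probe.* If $A(t)>A(t-1)$ and $A(t)$ is odd, draw $\omega$ uniformly from $[-1,1]^n$, issue $b\omega$, and update (7).
> 2. *Range test.* If $A(t)>A(t-1)$ and $A(t)$ is even, take the next of the $2n$ pairs $(i,\nu)$ in cyclic order. Draw $\omega$ as above, replace $\omega_i$ by $\nu$, and issue $b\omega$. If (6) fails, double $b$.
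> 3. *Exploitation.* If $A(t)=A(t-1)$, issue (8) and update the anchor.

**Theorem 2.** Let Assumptions 1–3 hold with $v\equiv0$, and let $A$ be any budget. Algorithm 1 satisfies the following a.s.

1. With the last anchor, $\mathcal R_t=O(A(t))$. The unsquared regret $\sum_{\tau\le t}(\psi(p(\tau),0)-\Psi(y^\dagger))$ is also $O(A(t))$.
2. With the mean anchor, $\mathcal R_t=O(A(t)+\log t)$. If $\Psi(y^\dagger+y)-\Psi(y^\dagger)=O(\|y\|^2)$ as $y\to0$, then $\mathcal R_t=O(A(t))$.

*Proof.* See Appendix A.2.

Thus any prescribed diverging bound on the regret can be met by a strongly consistent scheme. The accuracy $O(t^{-\beta})$ of [1] costs $O(t^\beta\log\log t)$, now for every $\beta\in(0,1)$.

**Remark 1.** The estimator and rule (8) are functions of the record $(\hat p,\hat x)$ alone. This includes the last anchor, because $p_k$ was itself computed from the record. The exact values of the probes are never read. If they were, finitely many would determine $\Theta^*$ when $v\equiv0$. For this reason we prove lower bounds only under endogenous noise.

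## 5 Adaptive Incentive Design: The Endogenous-Noise Case

### 5.1 Removing the Errors-in-Variables Bias

When $v\not\equiv0$, both $\xi$ and $\delta$ in (4) depend on the noise. Least squares with Gaussian probes is then biased in general, which is why [1] repeats each probe three times. Uniform probes avoid the problem. Call $b$ *covering* if

$$\mathcal P-v\subset[-b,b]^n\quad\text{for all }v\in K.$$

**Lemma 2.** Let Assumptions 2 and 3 hold and let $b$ be covering. If $p$ is uniform on $[-b,b]^n$ and independent of $(e,v)$, then

$$\mathbb E[\delta\,w\,\xi^\top]=0,\qquad \mathbb E[\delta\,\xi\xi^\top]=(2b)^{-n}W,$$

where $W=\int_{\mathcal P}\Phi(x^*(q))\Phi(x^*(q))^\top dq\succ0$.

*Proof.* See Appendix B.2.

Neither $\mathcal P$ nor $K$ is known. The range tests nevertheless find a covering cube, because the game is monotone.

**Lemma 3.** Under Assumptions 2 and 3, almost surely the value $b$ in Algorithm 1 stays below a deterministic constant, and its final value is covering.

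*Proof.* See Appendix B.2.

### 5.2 Regret Guarantees

**Theorem 3.** Under Assumptions 1–3, Algorithm 1 satisfies the following a.s.

1. With the zero anchor and any budget $A(t)=\Omega(\sqrt{tL(t)})$, we have $\mathcal J_t=O(A(t))$. In particular, $A(t)=\lfloor\sqrt{tL(t)}\rfloor$ gives
$$\mathcal J_t=O\big(\sqrt{t\log\log t}\big),\qquad\|\hat\Theta(t)-\Theta^*\|^2=O\big(\sqrt{\log\log t/t}\big).$$
2. If $d=1$ and $p^*+K\subset\mathcal P$, then the mean anchor gives $\mathcal J_t=O(A(t)+\log t)$ for every budget.

*Proof.* See Appendix A.2.

Part 1 needs no counterpart of the margin condition [1, Assumption 5]. It holds even if the noise regularly pushes agents to the boundary. With $A(t)$ of order $t^\beta L(t)$, it attains the accuracy of [1, Theorem 4] at lower regret for every $\beta\in[\frac12,1)$.

Boundedness of $v$ can also be dropped, if the planner supplies the estimator with one weight per probe. This covers Gaussian noise.

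**Proposition 1.** In Assumption 3, replace compact support by the conditions that $v$ is independent of $e$ and $\mathbb E\|v\|^a<\infty$ for a known $a>n+4$. In every exploration round, draw $p$ from the density $\pi(p)\propto(1+\|p\|)^{2-a}$, and replace $\delta$ by $\delta/\pi(p)$ in (7). Then Theorem 1 and Theorem 3(1) remain true.

*Proof.* See Appendix A.3.

## 6 Regret Lower Bounds

In this section, a *policy* chooses $p(t)$ and $\hat\Theta(t)$ as arbitrary measurable functions of its randomization and of all data available at the time, including the exact past incentives. We fix $\mathcal X$, $\Psi$ and the law of $e$.

**Assumption 4.** There are $\alpha,\kappa\ge1$ such that, for all small $y$,

$$\kappa^{-1}\|y\|^\alpha\le\Psi(y^\dagger+y)-\Psi(y^\dagger)\le\kappa\|y\|^\alpha.$$

This holds with $\alpha=2$ at a smooth minimum with positive definite Hessian, and with $\alpha=1$ at a sharp minimum.

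**Definition 1.** An instance $(\Theta^*,f)$ is *regular* if Assumptions 2 and 3 hold, $v$ is independent of $e$, and $v$ has a density $f$ with

$$f^{1/3}\in C^2(\mathbb R^n),\qquad f(0)>0,\qquad p^*+K\subset\mathcal P.$$

A *smooth family* consists of regular instances $(\Theta_s,f_s)$, indexed by a compact interval $I$, that share $R$ and $m$. We require that $\Theta_s$ is $C^2$ in $s$, that $f_s^{1/3}(v)$ is $C^2$ in $(s,v)$, and that the supports lie in a common compact set.

Every type matrix satisfying Assumption 2 has regular instances: take $f(v)\propto(r^2-\|v\|^2)_+^9$ with $r$ small. A subscript $s$ marks the objects belonging to instance $s$.

**Theorem 4.** Let $d\ge2$ and let Assumptions 1 and 4 hold. Every regular instance is the member $s=0$ of a smooth family on an interval $I=[-s_0,s_0]$, $s_0>0$, with the following properties.

1. There is $c>0$ such that, for every policy and Lebesgue-almost every $s\in I$,
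$$\limsup_{t\to\infty}\frac{\mathcal J_t}{\sqrt{t\log\log t}}\ge c\quad\mathbb P_s\text{-a.s.}$$
2. Fix a policy and a budget $A(t)=\Omega(\sqrt{tL(t)})$. For almost every $s\in I$, $\mathbb P_s$-a.s. on the event $\{\mathcal J_t=O(A(t))\}$,
$$\limsup_{t\to\infty}\frac{A(t)}{L(t)}\,\|\hat\Theta(t)-\Theta_s\|^2>0.$$

*Proof.* See Appendix A.4.

Part 1 shows that the regret in Theorem 3(1) has the optimal order. Since $L(A(t))\le L(t)$, part 2 shows that Theorem 1 is optimal at every such budget. An exceptional set of parameters is unavoidable, because the constant policy $p\equiv p_s^*$ has zero regret at $s$.

To see the obstruction, take $n=1$, $\mathcal X=[-1,1]$, $x^\dagger=0$, $G(x)=x$, and noise $|v|<1$ of variance $\sigma^2$. The response to $p^*=0$ is $-v$. For small $s$, the marginal cost $x+s(x^2-\sigma^2)$ with the zero-mean noise $v-s(v^2-\sigma^2)$ produces exactly the same response. Its optimal incentive, however, is $s\sigma^2$. The next lemma reproduces this ambiguity, to first order, at every point of a curve.

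**Lemma 4.** If $d\ge2$, every regular instance $(\Theta^*,f)$ is the member $s=0$ of a smooth family on some $I=[-s_0,s_0]$ with the following properties.

1. For a smooth function $M$ with $M(0)=0$ and $M'>0$,
$$G_s(x)=G(x)+\big(s\|x-x^\dagger\|^2-M(s)\big)\iota,\qquad p_s^*=p^*+M(s)\iota.$$
2. There is a smooth map $(s,v)\mapsto T_s(v)$ such that $f_s$ is the density of $T_s(v)$ when $v\sim f$.
3. For each $s\in I$, the response $x^*_{s'}(p_s^*+T_{s'}(v))$ is interior and smooth in $(s',v)$ for $s'$ near $s$ and $v\in K$. Its derivative in $s'$ vanishes at $s'=s$.

*Proof.* See Appendix B.3.

The construction needs a quadratic term. Without one, the logarithmic rate of Theorem 3(2) is optimal.

**Theorem 5.** Let $d\ge1$, let Assumptions 1 and 4 hold, and let $(\Theta^*,f)$ be regular. Put $G_s=G-s\iota$ and $f_s=f$ for $s\in[0,1]$. There is $c>0$ such that, for every policy and almost every $s$,

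$$\liminf_{t\to\infty}\mathcal J_t/\log t\ge c\quad\mathbb P_s\text{-a.s.}$$

*Proof.* See Appendix A.4.

**Remark 2.** Both theorems also hold under the protocol of [1], in which an incentive may receive three independent responses and only the first is charged. The only change is that the sum $\sum\eta_\tau^2$ in Lemma 7 below is tripled.

## 7 Concluding Remarks

Under measurement noise, type identification can be made as cheap as desired. Under endogenous noise and a nonlinear cost model, curvature of the marginal costs can be mistaken for skewness of the noise. Separating the two costs $\sqrt{t\log\log t}$, and uniform probing attains this rate.

Several questions remain. We have not determined the leading constants. For $d=1$ with $p^*+K\not\subset\mathcal P$, we have only the upper bound of Theorem 3(1). It would also be useful to know which prior information about the noise, such as symmetry, restores logarithmic regret for $d\ge2$.

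## Appendix A. Proof of Main Theorems

Besides the strong law of large numbers, we use three classical facts.

- **(F1)** [24] A sum of $N$ i.i.d. square-integrable variables with mean zero is $O(\sqrt{NL(N)})$ a.s.
- **(F2)** [25, §§12.13–12.14] Let $Z$ be a martingale with square-integrable terms and predictable variation $\langle Z\rangle$. Almost surely, $Z_t$ converges if $\langle Z\rangle_\infty<\infty$, and $Z_t=o(\langle Z\rangle_t)$ otherwise.
- **(F3)** [26, Theorem 326] For $a_k\ge0$, we have $\sum_{k\le N}\big(\frac1k\sum_{j\le k}a_j\big)^2\le4\sum_{k\le N}a_k^2$.

### A.1 Proof of Theorem 1

By (4) and (7),

$$\hat\Theta(t)-\Theta^*=-\Big(\Theta^*+\sum\delta\,w\,\xi^\top\Big)\Lambda_t^{-1}.\tag{A.1}$$

The probe times are deterministic, and there are $N=\lceil A(t)/2\rceil$ of them up to time $t$. The triples $(\omega,e,v)$ at these times are therefore i.i.d.

Fix a covering value $b=2^l$, and consider the data that these triples would generate if every probe used this $b$. For those data, Lemma 2, the strong law and (F1) give, a.s.,

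$$N^{-1}\Lambda_t\to(2b)^{-n}W\succ0,\qquad \sum\delta\,w\,\xi^\top=O\big(\sqrt{NL(N)}\big).\tag{A.2}$$

Almost surely, this holds for all covering values $2^l$ simultaneously. By Lemma 3, the actual data agree with one of these sequences apart from finitely many terms. So (A.2) holds for the actual data, and (A.1) gives the claim. ∎

### A.2 Proof of Theorems 2 and 3

We first record an estimate that goes back to [8]. It is proved in Appendix B.4.

**Lemma 5.** The running means $\bar w_k$ of i.i.d. square-integrable vectors with mean zero satisfy $\sum_{k\le N}\|\bar w_k\|^2=O(\log N)$ a.s.

By Lemma 3 and (5), the exploration rounds contribute $O(A(t))$ to the regret, squared or not. It remains to bound the exploitation rounds, and we may assume there are infinitely many. Put $a_k=\|p_k-p^*\|$.

*(i) Zero anchor.* At an exploitation time $\tau$, we have $p(\tau)-p^*=-(\hat\Theta(\tau)-\Theta^*)\xi^\dagger$. By Theorem 1 and the condition on $A$, its squared norm is $O(\sqrt{L(\tau)/\tau})$. These terms sum to $O(\sqrt{tL(t)})=O(A(t))$. With (5), this proves Theorem 3(1).

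*(ii) A common recursion.* In all remaining cases $p^*+K\subset\mathcal P$. Let $\epsilon_k$ be the norm of the estimation error when $p_{k+1}$ is computed. By Theorem 1, $\epsilon_k$ is of smaller order than the radius of $\mathcal B_t$, which tends to zero. Hence $p^*\in\mathcal B_t$ eventually, and $p_k\to p^*$.

Since $p^*+K$ is compact and $\mathcal P$ is open, all but finitely many exploitation responses are interior. Projection onto a ball containing $p^*$ does not increase the distance to $p^*$. Thus (8) and $p^*=-\Theta^*\xi^\dagger$ give, for large $k$,

$$a_{k+1}\le\|\bar p_k+\Theta^*\bar\xi_k\|+\epsilon_k\|\bar\xi_k-\xi^\dagger\|.\tag{A.3}$$

*(iii) Last anchor, $v\equiv0$.* The first term in (A.3) vanishes for interior responses. Also $\|\xi_k-\xi^\dagger\|\le Ca_k$, since $\Phi\circ x^*$ is Lipschitz. Hence $a_{k+1}\le C\epsilon_ka_k\le a_k/2$ eventually, and $\sum_k a_k<\infty$. With (5), this proves Theorem 2(1).

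*(iv) Mean anchor.* Let bars denote means over the first $k$ exploitation rounds. By (4),

$$\bar p_k+\Theta^*\bar\xi_k=\bar w_k+O(1/k).$$

We claim that

$$\|\bar\xi_k-\xi^\dagger\|\le C(\bar a_k+\|\bar v_k\|)+O(1/k).$$

If $v\equiv0$, this follows from $\|\xi_j-\xi^\dagger\|\le Ca_j$. If $d=1$, then $\Phi(x)=(1,x)$ and $\nabla G$ is a constant invertible matrix. Interior responses then satisfy $\hat x_j-x^\dagger=-(\nabla G)^{-1}(p_j-p^*+v_j)$, and averaging gives the claim.

Substitute both bounds in (A.3) and square. Since $\epsilon_k\to0$, for large $k$ we obtain

$$a_{k+1}^2\le4\|\bar w_k\|^2+\tfrac18\big(\bar a_k^2+\|\bar v_k\|^2\big)+O(k^{-2}).\tag{A.4}$$

Let $S_N=\sum_{k\le N}a_k^2$. Summing (A.4) and using (F3) and Lemma 5 gives $S_N\le\frac12S_N+O(\log N)$. So $S_N=O(\log N)$. With (5), this proves Theorem 3(2) and the first claim of Theorem 2(2).

Finally, $\bar a_k^2\le S_k/k$, so (A.4) and (F1) give $a_k^2=O(\log k/k)$. If $v\equiv0$ and $\Psi$ grows at most quadratically, the $k$-th exploitation round costs $O(a_k^4)$. This is summable, which proves the second claim. ∎

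### A.3 Proof of Proposition 1

For bounded measurable $\varphi$, the substitution $q=p+v$ gives

$$\mathbb E\big[\delta\,\varphi(\hat x)/\pi(p)\mid e,v\big]=\int_{\mathcal P}\varphi(x^*(q))\,dq.$$

Hence $\mathbb E[\delta\xi\xi^\top/\pi(p)]=W$ and $\mathbb E[\delta w\xi^\top/\pi(p)]=0$. Since $\mathcal P$ is bounded,

$$\mathbb E\big\|\delta w\xi^\top/\pi(p)\big\|^2\le C\,\mathbb E\Big[\|w\|^2\int_{\mathcal P}\frac{dq}{\pi(q-v)}\Big]\le C\,\mathbb E\big[\|w\|^2(1+\|v\|)^{a-2}\big]<\infty.$$

The weighted form of (A.1), the strong law and (F1) now give Theorem 1. As $a-2>n+2$, the probes have a finite second moment. By (5) and the strong law, they cost $O(A(t))$. Step (i) of Appendix A.2 is unchanged. ∎

### A.4 Proof of Theorems 4 and 5

Fix a smooth family. Constants in this subsection depend only on the family and on $\Psi$. Define

$$\Delta_s(p)=\min\{1,\|p-p_s^*\|\},\qquad\mathcal D_t(s)=\sum_{\tau\le t}\Delta_s(p(\tau))^2.$$

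We preface the proofs with four lemmas. The first three are proved in Appendices B.5–B.7.

**Lemma 6.** In instance $s$, the response to $p$ equals $\Pi z$, where $z$ is a function of $(s,p,v)$ and has a density $\rho_{s,p}$ on $\mathbb R^n$. The sets $\{\rho_{s,p}>0\}$ have uniformly bounded volume, and

$$\sup_z|\rho_{s,p}^{1/3}-\rho_{s',p}^{1/3}|\le C|s-s'|.\tag{A.5}$$

For the family of Lemma 4, moreover,

$$\sup_z|\rho_{s,p}^{1/3}-\rho_{s',p}^{1/3}|\le C|s-s'|\,\big(\Delta_s(p)+|s-s'|\big).\tag{A.6}$$

Fix a policy. Let $\zeta$ collect its randomization and the whole sequence $e$, and put $\mathcal F_t=\sigma(\zeta,z(1),\dots,z(t))$. Then $p(t)$ is $\mathcal F_{t-1}$-measurable and $\hat\Theta(t)$ is $\mathcal F_t$-measurable, through maps that do not depend on $s$.

We regard $\mathbb P_s$ as the law of $(\zeta,z(1),z(2),\dots)$. For a predictable $I$-valued sequence $\sigma=(\sigma_\tau)$, let $\mathbb P_\sigma$ be the law under which $\zeta$ is unchanged and $z(\tau)$ has conditional density $\rho_{\sigma_\tau,p(\tau)}$.

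**Lemma 7.** Let $\eta_\tau$ be a predictable upper bound on $\sup_z|\rho^{1/3}_{s,p(\tau)}-\rho^{1/3}_{\sigma_\tau,p(\tau)}|$. Let $E\in\mathcal F_t$, and let $a,\bar\eta$ be constants such that $\sum_{\tau\le t}\eta_\tau^2\le a$ and $\max_{\tau\le t}\eta_\tau\le\bar\eta$ on $E$. Then

$$\mathbb P_s(E)\le\exp(Ca)\,\mathbb P_\sigma(E)^{1/2}+C\bar\eta a.$$

**Lemma 8.** Under Assumptions 1 and 4, there is $c>0$ such that, for every $s$, we have $\mathcal J_t\ge c\,\mathcal D_t(s)-O(1)$ $\mathbb P_s$-a.s.

**Lemma 9.** For the family of Lemma 4, there is $\epsilon_0>0$ with the following property. Let $\Gamma(t)$ and $r(t)$ be deterministic sequences that, for large $t$, are positive and satisfy

$$r(t+1)\ge r(t)/2,\qquad r(t)^2\Gamma(t)+t\,r(t)^4\le\epsilon_0L(t).\tag{A.7}$$

Then, for any policy, any adapted sequence $\hat s(t)$, and almost every $s$,

$$\mathbb P_s\big(\mathcal D_t(s)\le\Gamma(t)\text{ and }|\hat s(t)-s|\le r(t)\text{ for all large }t\big)=0.$$

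*Proof.* Suppose not. For a fixed $t_0$, let $E(s,T)$ be the event that both inequalities hold for $t_0\le t\le T$. These events and the densities are jointly measurable in $s$ and the data, so $\mathbb P_s(E(s,T))$ is measurable in $s$. We can choose $\theta>0$, and $t_0$ beyond which (A.7) holds, such that

$$S=\{s:\mathbb P_s(E(s,\infty))\ge\theta\}$$

has positive measure. Let $\bar s$ be a Lebesgue density point of $S$. For every large $k$ there is $s_k\in S$ with

$$2\cdot4^{-k}\le s_k-\bar s\le3\cdot4^{-k}.$$

By (A.7), $r(t)=O(t^{-1/5})$. Let $t_k$ be the first $t\ge t_0$ with $r(t)\le4^{-k}/2$. Then $t_k$ is nondecreasing and $t_k=O(4^{5k})$. For large $k$ we have $t_k>t_0$, and hence

$$L(t_k)\le2\log k,\qquad r(t_k)>4^{-k}/4,\qquad s_k-\bar s\le12\,r(t_k).$$

The events $E_k=E(s_k,t_k)$ are pairwise disjoint. Indeed, for $k<l$ we have $s_k-s_l\ge\frac54\cdot4^{-k}$. On $E_k\cap E_l$, both $s_k$ and $s_l$ would lie within $4^{-k}/2$ of $\hat s(t_k)$, which is impossible.

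Apply Lemma 7 with $s=s_k$, $\sigma_\tau\equiv\bar s$, and $\eta_\tau$ given by (A.6). On $E_k$ we have $\eta_\tau\le C4^{-k}$ and

$$\sum_{\tau\le t_k}\eta_\tau^2\le C\big(r(t_k)^2\Gamma(t_k)+t_k\,r(t_k)^4\big)\le C\epsilon_0\log k.$$

Thus, with $C_0$ depending only on the family,

$$\theta\le k^{C_0\epsilon_0}\,\mathbb P_{\bar s}(E_k)^{1/2}+O(4^{-k}\log k).$$

Take $\epsilon_0=1/(2C_0)$. Then $\mathbb P_{\bar s}(E_k)\ge\theta^2/(4k)$ for all large $k$. These probabilities have infinite sum, contradicting disjointness. ∎

**Proof of Theorem 4.** Use the family of Lemma 4.

*(1)* Project $p_1(\tau)-p_1^*$ onto the interval $M(I)$ and apply $M^{-1}$. Since $M'\ge c$ on $I$, the result is within $C\Delta_s(p(\tau))$ of $s$, for every $s\in I$. Let $\hat s(t)$ be the mean of these values over $\tau\le t$. By Cauchy–Schwarz,

$$|\hat s(t)-s|^2\le C_1\mathcal D_t(s)/t.$$

Take $\Gamma(t)=\epsilon\sqrt{tL(t)}$ and $r(t)^2=C_1\Gamma(t)/t$, where $\epsilon>0$ satisfies $(C_1+C_1^2)\epsilon^2\le\epsilon_0$. Then (A.7) holds, and $\mathcal D_t(s)\le\Gamma(t)$ implies $|\hat s(t)-s|\le r(t)$. By Lemma 9, for almost every $s$, we have $\mathcal D_t(s)>\epsilon\sqrt{tL(t)}$ infinitely often, $\mathbb P_s$-a.s. Lemma 8 gives the claim.

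*(2)* Let $\hat s(t)$ be the entry of $\hat\Theta(t)-\Theta_0$ in the first row and in the column of $x_1^2$. Then $|\hat s(t)-s|\le\|\hat\Theta(t)-\Theta_s\|$.

For each integer $j\ge1$, take $\Gamma=jA$ and $r^2=\epsilon_jL/A$. Since $A(t)^2=\Omega(tL(t))$, condition (A.7) holds for a small enough $\epsilon_j>0$. Apply Lemma 9 for all $j$ and discard the countably many null sets.

If $\mathcal J_t=O(A(t))$, Lemma 8 gives some $j$ with $\mathcal D_t(s)\le jA(t)$ eventually. Hence $\|\hat\Theta(t)-\Theta_s\|^2>\epsilon_jL(t)/A(t)$ infinitely often. ∎

**Proof of Theorem 5.** This is a smooth family, with $p_s^*=p^*+s\iota$ and $\mathcal P_s=\mathcal P+s\iota$. Fix $\epsilon\in(0,1]$, put $t=16^k$, and let

$$E_k(s)=\{\mathcal D_t(s)\le\epsilon\log t\}.$$

Divide $[0,1]$ into $2^k$ closed intervals of length $t^{-1/4}$. For one such interval $I'$, let $\sigma_\tau$ be the projection of $p_1(\tau)-p_1^*$ onto $I'$. For $s\in I'$,

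$$|\sigma_\tau-s|\le\min\{t^{-1/4},\Delta_s(p(\tau))\}.$$

So (A.5) and Lemma 7 give

$$\mathbb P_s(E_k(s))\le t^{C_0\epsilon}\,\mathbb P_\sigma(E_k(s))^{1/2}+Ct^{-1/4}\log t.$$

On $E_k(s)$, the number $s$ lies within $\sqrt{\log t/t}$ of $t^{-1}\sum_{\tau\le t}\sigma_\tau$. Neither this mean nor $\mathbb P_\sigma$ depends on $s\in I'$. By Fubini's theorem,

$$\int_{I'}\mathbb P_\sigma(E_k(s))\,ds\le2\sqrt{\log t/t}.$$

Apply Cauchy–Schwarz on each interval and sum over the $t^{1/4}$ intervals:

$$\int_0^1\mathbb P_s(E_k(s))\,ds\le C\,t^{C_0\epsilon-1/8}\log t.$$

If $C_0\epsilon\le1/16$, the right side is summable in $k$. By Borel–Cantelli, for almost every $s$, only finitely many $E_k(s)$ occur, $\mathbb P_s$-a.s. Since $\mathcal D_t(s)$ is nondecreasing, $\mathcal D_t(s)\ge\epsilon\log(t/16)$ for all large integers $t$. Lemma 8 completes the proof. ∎

## Appendix B. Proof of Auxiliary Results

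### B.1 Proof of Lemma 1

Assumption 2 gives $\partial G_i/\partial x_i>0$, so each agent's cost is convex in its own action. The equilibria are therefore the solutions of (2), that is, the fixed points of $x\mapsto\Pi(x-G(x)-p)$. One exists by Brouwer's theorem.

Integrating Assumption 2 along a segment gives

$$(G(x)-G(x'))^\top R(x-x')\ge m\|x-x'\|^2.$$

If $x$ and $x'$ solve (2) for $p$ and $p'$, then weighting their inequalities by $R_{ii}$ and adding gives

$$(G(x)-G(x')+p-p')^\top R(x-x')\le0.$$

These two bounds imply (3), uniqueness, and the Lipschitz property.

An interior point solves (2) exactly when $G(x)=-p$. So $\mathcal P$ is the preimage of $\operatorname{int}\mathcal X$ under $x^*$, and is open. It is bounded because $G$ is bounded on $\mathcal X$. ∎

### B.2 Proof of Lemmas 2 and 3

**Proof of Lemma 2.** Let $\varphi$ be bounded and measurable. Since $b$ is covering, the substitution $q=p+v$ gives

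$$\mathbb E[\delta\,\varphi(\hat x)\mid e,v]=(2b)^{-n}\int_{\mathcal P}\varphi(x^*(q))\,dq.$$

The right side does not depend on $(e,v)$. As $\mathbb Ew=0$, both identities follow.

If $\lambda^\top W\lambda=0$, then $\lambda^\top\Phi(x^*(q))=0$ on $\mathcal P$ by continuity. The polynomial $\lambda^\top\Phi$ then vanishes on $\operatorname{int}\mathcal X$, so $\lambda=0$. ∎

**Proof of Lemma 3.** Call $b$ *sufficient* if $x^*(p+v)$ passes (6) for every face $(i,\nu)$ of $[-b,b]^n$, every $p$ on that face, and every $v\in K$.

By (2), every $b>\max_{\mathcal X}\|G\|_\infty+\max_{K}\|v\|_\infty$ is sufficient. A sufficient value is a.s. never doubled. Hence $b$ is bounded and eventually constant.

Suppose $2^l$ is not sufficient. By continuity of $x^*$, for some face the pairs $(\omega,v)$ that fail the test at $b=2^l$ form a nonempty relatively open subset of their support. This set has positive probability. The tests of that face occur at infinitely many deterministic times and use i.i.d. pairs. Almost surely, infinitely many of these pairs lie in the set, so $2^l$ is not the final value. Thus the final value is a.s. sufficient.

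It remains to show that a sufficient $b$ is covering. Suppose $v\in K$ and $p'+v\in\mathcal P$, but $p'\notin[-b,b]^n$. Let $p$ be the projection of $p'$ onto the cube. Whenever $p_i\ne p_i'$, we have $p_i=\nu b$ and $\nu(p_i-p_i')<0$ for some $\nu$. Since $x^*(p+v)$ passes (6) and $x^*(p'+v)$ is interior, also

$$\nu\big(x_i^*(p+v)-x_i^*(p'+v)\big)<0.$$

Hence $(p-p')^\top R\,(x^*(p+v)-x^*(p'+v))>0$, contradicting (3). ∎

### B.3 Proof of Lemma 4

*(i) Perturbing the game.* Put $g(x)=\|x-x^\dagger\|^2$. For small $|s|$, the map $G+sg\iota$ satisfies Assumption 2 with constants $(R,m/2)$. Let $Y_s(v)$ be its equilibrium under the incentive $p^*+v$. By (2),

$$Y_s(v)=x^*\big(p^*+v+s\,g(Y_s(v))\,\iota\big).$$

Since $p^*+K$ is a compact subset of $\mathcal P$, there are an open set $U\supset K$ and $s_1>0$ such that $Y_s(v)$ is interior for $v\in U$ and $|s|<2s_1$. There it solves $G(Y)+sg(Y)\iota=-p^*-v$. By the implicit function theorem, it is smooth in $(s,v)$.

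Choose $\chi\in C_c^\infty(U)$ equal to one near $K$. Set $Q(s,v)=\chi(v)\,g(Y_s(v))$, extended by zero outside $U$.

*(ii) Transporting the noise.* Consider the equation

$$\partial_sT_s(v)=\big(\mu(s)-Q(s,T_s(v))\big)\iota,\qquad\mu(s)=\int Q(s,T_s(v))f(v)\,dv,\tag{B.1}$$

with $T_0=\mathrm{id}$. For $|s|\le s_1$, the function $Q$ is bounded and Lipschitz. So (B.1) is a Lipschitz differential equation for $T_s-\mathrm{id}$ in the Banach space of bounded continuous maps. It has a unique solution, and $\mu$ is continuous.

Suppose $\mu\in C^k$. Then $T$ is the flow of a $C^k$ vector field, so $T$ and $\partial_sT$ are $C^k$ in $(s,v)$. Differentiating the integral in (B.1) shows that $\mu\in C^{k+1}$. By induction $\mu$ is smooth, and the $T_s$ form a smooth family of diffeomorphisms.

For $v\sim f$, the density of $T_s(v)$ is $f_s=(f\circ T_s^{-1})\det\nabla T_s^{-1}$. Its cube root is $C^2$ in $(s,v)$, and its support is $T_s(K)$. By (B.1), $\frac{d}{ds}\int T_s(v)f(v)\,dv=0$, so $f_s$ has mean zero.

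*(iii) The family.* We have $\mu(0)>0$, because $x^*(p^*+v)\ne x^\dagger$ for $v\ne0$. Choose $0<s_0<s_1$ so that, for $|s|\le s_0$, we have $\mu(s)>0$, $f_s(0)>0$, and $\chi=1$ on $T_s(K)$. Put

$$M(s)=\int_0^s\mu,\qquad G_s=G+(sg-M(s))\iota.$$

Since $d\ge2$, $G_s$ has the form (1). Its optimal incentive is $p_s^*=p^*+M(s)\iota$, and $x_s^*(p)=Y_s(p-p_s^*)$. As $T_s(K)\subset U$, each instance is regular. This gives a smooth family with properties 1 and 2.

*(iv) Stationarity.* Fix $s$. For $v\in K$, put

$$X_{s'}=x^*_{s'}(p_s^*+T_{s'}(v))=Y_{s'}\big(p_s^*-p_{s'}^*+T_{s'}(v)\big).$$

For $s'$ near $s$, the last argument lies in $U$ for all $v\in K$. So $X_{s'}$ is interior and smooth, and

$$G_{s'}(X_{s'})+p_s^*+T_{s'}(v)=0.$$

Differentiating at $s'=s$ gives

$$\nabla G_s(X_s)\,\partial_{s'}X_{s'}\big|_{s'=s}+\big(g(X_s)-\mu(s)\big)\iota+\big(\mu(s)-Q(s,T_s(v))\big)\iota=0.$$

Since $Q(s,T_s(v))=g(X_s)$, the last two terms cancel. As $\nabla G_s$ is invertible, the derivative vanishes. ∎

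### B.4 Proof of Lemma 5

Expanding the square gives

$$(k+1)\|\bar w_{k+1}\|^2-k\|\bar w_k\|^2=-\frac{k}{k+1}\|\bar w_k\|^2+\frac{2k}{k+1}\bar w_k^\top w_{k+1}+\frac{\|w_{k+1}\|^2}{k+1}.$$

Summing over $k\le N$, with $V_N=\sum_{k\le N}\|\bar w_k\|^2$, we get

$$\tfrac12V_N\le\sum_{k\le N}\frac{2k}{k+1}\bar w_k^\top w_{k+1}+\sum_{k\le N+1}\frac{\|w_k\|^2}{k}.$$

The first sum is a martingale with predictable variation at most $CV_N$. By (F2), it is at most $V_N/4+O(1)$. The second sum is $O(\log N)$, by the strong law and summation by parts. ∎

### B.5 Proof of Lemma 6

To handle boundary responses, we use Robinson's normal map [27],

$$N_s(z)=G_s(\Pi z)+z-\Pi z.$$

By the fixed-point form of (2), the equation $N_s(z)=-q$ has exactly one solution. It is $z=x-G_s(x)-q$ with $x=x_s^*(q)$, and it satisfies $\Pi z=x$. So $N_s$ is a Lipschitz bijection of $\mathbb R^n$.

Define $z=N_s^{-1}(-p-v)$. Then $\Pi z$ is the response, and $z$ equals the response whenever the latter is interior.

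Off the hyperplanes $z_i\in\{\underline x_i,\overline x_i\}$, the map $N_s$ is smooth. Its Jacobian determinant $j_s(z)$ is the principal minor of $\nabla G_s(\Pi z)$ indexed by $\{i:\underline x_i<z_i<\overline x_i\}$, the empty minor being one. These minors are positive, because every principal submatrix of $R\nabla G_s$ has a positive definite symmetric part. By compactness, $c\le j_s(z)\le C$.

A change of variables gives

$$\rho_{s,p}(z)=f_s(-p-N_s(z))\,j_s(z),$$

which we set to zero on the hyperplanes. It also bounds the volume of $\{\rho_{s,p}>0\}$ by $\operatorname{vol}(\operatorname{supp}f_s)/c$.

Put $\phi(s,p,z)=\rho_{s,p}(z)^{1/3}$. The first two $s$-derivatives of $N_s(z)$ and $j_s(z)$ are bounded uniformly in $z$, because $\Pi z\in\mathcal X$. Hence the derivatives of $\phi$ in $(s,p)$ up to order two are uniformly bounded. This proves (A.5).

Now take the family of Lemma 4, fix $s$, and put $p=p_s^*$. For $\varphi\in C_c^\infty(\mathbb R^n)$ and $s'$ near $s$,

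$$\int\varphi\,\rho_{s',p}\,dz=\int_K\varphi\big(x_{s'}^*(p+T_{s'}(v))\big)f(v)\,dv.$$

Both sides may be differentiated under the integral. By Lemma 4(3), the derivative at $s'=s$ is zero. So $3\phi^2\partial_s\phi=0$ at $(s,p_s^*,z)$ for almost every $z$, and by continuity for every $z$ off the hyperplanes.

Where $\phi>0$, this gives $\partial_s\phi=0$. Where $\phi=0$, the derivative vanishes too, because $\phi$ is nonnegative and is defined for parameters in a neighborhood of $I$.

Since $\partial_s\phi$ is bounded, Lipschitz in $p$, and zero at $p_s^*$, we obtain

$$|\partial_s\phi(s,p,z)|\le C\Delta_s(p)\quad\text{for all }p.$$

Taylor's formula in $s$ gives (A.6). ∎

### B.6 Proof of Lemma 7

Consider one round. Write $\phi^3$ and $\tilde\phi^3$ for the conditional densities under $\mathbb P_s$ and $\mathbb P_\sigma$, so that $|\phi-\tilde\phi|\le\eta_\tau$. Let $\mathcal Z_\tau=\{\phi\le2\tilde\phi\}$.

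Off $\mathcal Z_\tau$ we have $\phi\le2\eta_\tau$. By the volume bound in Lemma 6,

$$\mathbb P_s\big(z(\tau)\notin\mathcal Z_\tau\mid\mathcal F_{\tau-1}\big)\le C\eta_\tau^3.\tag{B.2}$$

With the convention $0/0=0$,

$$\int_{\mathcal Z_\tau}\frac{\phi^6}{\tilde\phi^3}=\int_{\mathcal Z_\tau}(2\phi^3-\tilde\phi^3)+\int_{\mathcal Z_\tau}\frac{(\phi^3-\tilde\phi^3)^2}{\tilde\phi^3}.$$

The first integral on the right is at most one, because its integrand has total integral one and is positive off $\mathcal Z_\tau$. On $\mathcal Z_\tau$ we have $|\phi^3-\tilde\phi^3|\le7\eta_\tau\tilde\phi^2$. Also $\int\tilde\phi\le C$, by Hölder's inequality and the volume bound. Therefore

$$\int_{\mathcal Z_\tau}\phi^6/\tilde\phi^3\le1+C\eta_\tau^2.\tag{B.3}$$

Let $E'$ be the event that $z(\tau)\in\mathcal Z_\tau$ for all $\tau\le t$. The indicators

$$\chi_\tau=\mathbf 1\Big\{\sum_{j\le\tau}\eta_j^2\le a,\ \eta_\tau\le\bar\eta\Big\}$$

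are predictable and equal one on $E$. By (B.2),

$$\mathbb P_s(E\setminus E')\le C\,\mathbb E_s\sum_{\tau\le t}\chi_\tau\eta_\tau^3\le C\bar\eta a.$$

Let $H_t$ be the product over $\tau\le t$ of $(\phi^3/\tilde\phi^3)\mathbf 1_{\mathcal Z_\tau}$, evaluated at $z(\tau)$. Then $\mathbb P_s(E\cap E')=\mathbb E_\sigma[H_t\mathbf 1_E]$. By (B.3), $H_t^2\exp(-C\sum_{\tau\le t}\eta_\tau^2)$ is a $\mathbb P_\sigma$-supermartingale starting at one. Hence $\mathbb E_\sigma[H_t^2\mathbf 1_E]\le\exp(Ca)$, and Cauchy–Schwarz completes the proof. ∎

### B.7 Proof of Lemma 8

We omit the subscript $s$. All constants are uniform over the compact interval $I$. We first prove that

$$\mathbb E\min\big\{1,(\psi(p,v)-\psi(p^*,v))^2\big\}\ge c\,\Delta(p)^2\quad\text{for all }p.\tag{B.4}$$

*(i) Local estimates.* Put $\Psi_0(y)=\Psi(y^\dagger+y)-\Psi(y^\dagger)$, $X(q)=x^*(p^*+q)-x^\dagger$, and

$$F(q,h)=\Psi_0\big(X(q),\operatorname{diag}(p^*+h)X(q)\big).$$

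For $p=p^*+h$, the difference in (B.4) is

$$\lambda_h(v)=F(v+h,h)-F(v,0).$$

We have $c\min\{1,\|q\|\}\le\|X(q)\|\le C\|q\|$. For the lower bound, note that either the response is on the boundary, or $q=G(x^\dagger)-G(x^\dagger+X(q))$.

By convexity, $\Psi_0$ is nondecreasing along rays from zero. By convexity and Assumption 4, it is $C\varrho^{\alpha-1}$-Lipschitz on the ball of radius $\varrho$, for small $\varrho$. Hence there are $c_1,C_1,r_1>0$ such that

$$F(q,h)\ge c_1\min\{1,\|q\|\}^\alpha\quad\text{for all }q,h,$$

and, for $\|q\|\le r_1$ and $\|h\|\le1$,

$$F(q,0)\le C_1\|q\|^\alpha,\qquad|F(q,h)-F(q,0)|\le C_1\|q\|^\alpha\|h\|.$$

Let $c_2=2^{-\alpha-1}c_1$. Fix $0<r\le\min\{1,r_1/3\}$ so small that:

- $4\cdot3^\alpha C_1r\le c_2$;
- $f\ge c$ on the ball of radius $3r$;
- $|\lambda_h|\le1$ whenever $\|h\|\le r$, which is possible by (5).

Let $B$ be a ball around zero, of radius at most $r/2$, on which $C_1\|v\|^\alpha\le c_2r^\alpha$. Then

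$$F(v+q,h)-F(v,0)\ge c_2r^\alpha\quad\text{for }v\in B,\ \|q\|\ge r,\text{ and all }h.\tag{B.5}$$

*(ii) Large deviations from $p^*$.* If $\|h\|\ge r$, then (B.5) with $q=h$ gives $\lambda_h\ge c_2r^\alpha$ on $B$. This proves (B.4).

*(iii) Small deviations from $p^*$.* If $0<\|h\|<r$, let $k=\lceil r/\|h\|\rceil$, so that $r\le k\|h\|\le2r$. For $v\in B$, telescoping and (B.5) give

$$\sum_{j=0}^{k-1}\lambda_h(v+jh)\ge F(v+kh,0)-F(v,0)-kC_1(3r)^\alpha\|h\|\ge\tfrac12c_2r^\alpha.$$

Integrating over $B$ yields

$$k\int_{\|v\|\le3r}|\lambda_h(v)|\,dv\ge\tfrac12c_2r^\alpha\operatorname{vol}(B).$$

Thus $\mathbb E|\lambda_h(v)|\ge c\|h\|$. Since $|\lambda_h|\le1$, Jensen's inequality gives (B.4).

*(iv) Summation.* Let $U_\tau$ be the $\tau$-th term of $\mathcal J_t$ truncated at one, and let $\bar U_\tau=\mathbb E[U_\tau\mid\mathcal F_{\tau-1}]$. Since $v(\tau)$ is independent of $\mathcal F_{\tau-1}$, (B.4) gives $\sum_{\tau\le t}\bar U_\tau\ge c\,\mathcal D_t$. The martingale $\sum_{\tau\le t}(U_\tau-\bar U_\tau)$ has predictable variation at most $\sum_{\tau\le t}\bar U_\tau$. By (F2),

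$$\mathcal J_t\ge\sum_{\tau\le t}U_\tau\ge\tfrac12\sum_{\tau\le t}\bar U_\tau-O(1)\quad\text{a.s.}$$

This proves the lemma. ∎
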